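# QUADRATIC MINIMIZATION ON THE INTERSECTION OF TWO ELLIPSOIDS: A CRITERION FOR WELLPOSEDNESS, AND NO BOREL CRITERION FOR SOLVABILITY FOR ALL RIGHT-HAND SIDES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We minimize $\|Au-f\|^2$ over concentric, possibly unbounded ellipsoids in a real Hilbert space. For a solvable problem on two ellipsoids we give a necessary and sufficient condition for Tikhonov wellposedness: one closed range condition together with a family of linear operator inequalities. For three ellipsoids this condition is sufficient but not necessary. For a solvable problem on any finite number of ellipsoids, with no solution on the axis of any of them, wellposedness is equivalent to the closedness of two explicit ranges. Finally, in separable spaces, solvability for every $f$ is a Borel property of the operators for one ellipsoid, but a complete coanalytic property for two.

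**Keywords:** Quadratic functional, ellipsoid, wellposedness, closed range, S-lemma, coanalytic set.

## 1. INTRODUCTION

Let $H,F,G_1,\dots,G_m$ be real Hilbert spaces, let $A:H\to F$ and $B_j:H\to G_j$ be bounded linear operators, and let $f\in F$ and $r_j>0$. Put
$$q_j(u)=\|B_ju\|^2-r_j^2 .$$
The set $\{q_j\le0\}$ is an ellipsoid, and we call $\operatorname{Ker}B_j$ its *axis*. We consider the problem
$$J(u)=\|Au-f\|^2\to\inf,\qquad u\in U=\{u\in H: q_j(u)\le0,\ j=1,\dots,m\}. \tag{1}$$
We ask when it has a solution for every $f$, and when all its minimizing sequences approach the solution set.

A typical instance with $m=2$ is the terminal control of a linear system of differential equations started at zero. There $u\in L_2$ is the control, $Au$ is the final state, $B_1$ is the identity, and $B_2u\in L_2$ is the trajectory.

Necessary and sufficient conditions are known when $U$ is a half-space [11] or a polyhedron [9]. Jaćimović and Krnić [8] studied both questions for two ellipsoids. They proved existence under three closed range conditions and gave an example in which these conditions do not ensure wellposedness. They also gave separate sufficient conditions for wellposedness and for illposedness. Later existence results in Hilbert space assume Legendre or finite rank quadratic forms [3], or treat a single constraint [7].

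Call a constraint *binding* if it holds with equality at every solution. Our results are the following.

* For $m=2$, no Borel condition on the operators is equivalent to solvability for every $f$, even if $A$ is a fixed operator of rank two (Theorem 2). In particular, no countable family of closed range conditions describes it. For $m=1$ a Borel criterion exists (Theorem 1).
* Let $m$ be arbitrary, let (1) be solvable, and let no solution lie on an axis. Then wellposedness is equivalent to the closedness of two ranges (Theorem 3).
* Let (1) be solvable with at most two nonbinding constraints. Then wellposedness is equivalent to one closed range condition and a family of linear operator inequalities (Theorem 4). This answers the wellposedness question of [8] for every solvable problem on two ellipsoids.
* With three nonbinding constraints, these inequalities need not be necessary (Example 2).

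If three or more constraints are nonbinding and some solution lies on an axis, we obtain necessary conditions and sufficient conditions, but they do not coincide.

The division into binding and nonbinding constraints follows the finite-dimensional theory of Wang and Pang [14]. The exactness of Lagrange duality for two *homogeneous* quadratic constraints is classical [12], [15]; see [2], [6] for Hilbert spaces and for applications to two ellipsoids. For two inhomogeneous constraints it fails in general, and such constraints arise here when $f\ne0$. The main work in Theorem 4 is to show that wellposedness itself forces the duality gap to vanish in the limit.

## 2. AUXILIARY RESULTS

We write $R(T)$ for the range of an operator $T$, and call $T$ *normally solvable* if $R(T)$ is closed. The operator $(T_1,T_2)$ maps $u$ to $(T_1u,T_2u)$. Further, $\mathbb B$ is the closed unit ball, $d(u,X)$ is the distance from $u$ to $X$, and $t_+=\max\{t,0\}$. The letter $c$ denotes constants that may change from line to line.

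A nonempty closed convex set $X$ with support function $s_X$ satisfies
$$d(u,X)=\sup\{\langle\xi,u\rangle-s_X(\xi):\ \|\xi\|\le1,\ s_X(\xi)<\infty\}. \tag{2}$$
Suppose that $X=\{v\in M:g_j(v)\le0\}$, where $M$ is a closed affine subspace and the finitely many continuous convex functions $g_j$ are all negative at some point of $M$. Then the Kuhn–Tucker theorem gives
$$d(u,X)^2=\max_{\lambda\ge0}\ \min_{v\in M}\Big\{\|u-v\|^2+\sum\lambda_jg_j(v)\Big\}. \tag{3}$$

A *random vector* is a function from a finite probability space $\Omega$ to $H$. For fixed $\Omega$, random vectors form a Hilbert space with norm $(\mathbb E\|u\|^2)^{1/2}$.

**Lemma 1.** *Let $T_1$ be normally solvable. Then $(T_1,T_2)$ is normally solvable if and only if $T_2(\operatorname{Ker}T_1)$ is closed.*

**Proof:** The set $\{0\}\times T_2(\operatorname{Ker}T_1)$ is the intersection of $R((T_1,T_2))$ with a closed subspace, which gives necessity. Conversely, let $(T_1u_n,T_2u_n)$ converge. Write $u_n=p_n+z_n$ with $z_n\in\operatorname{Ker}T_1$ and $p_n\perp\operatorname{Ker}T_1$. Then $p_n\to p$, and $T_2z_n\to T_2z$ for some $z\in\operatorname{Ker}T_1$. The limit is the image of $p+z$. ♦

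The next lemma is a form of Rådström's cancellation law [13].

**Lemma 2.** *Let $X$ be closed and convex, let $X$ and $Y$ be nonempty, and let $0<t<1$.*

*(i) If $(1-t)X+tY\subseteq X+\varepsilon\mathbb B$, then $Y\subseteq X+(\varepsilon/t)\mathbb B$.*

*(ii) If $X\subseteq Y+c\mathbb B$ and $(1-t)u+tY\subseteq X+\varepsilon\mathbb B$, then $d(u,X)\le(\varepsilon+tc)/(1-t)$.*

**Proof:** Let $\|\xi\|\le1$ and $s_X(\xi)<\infty$. In (i) we have $t\,s_Y(\xi)\le t\,s_X(\xi)+\varepsilon$. In (ii) we have $(1-t)\langle\xi,u\rangle+t(s_X(\xi)-c)\le s_X(\xi)+\varepsilon$. Now apply (2). ♦

**Lemma 3.** *Let $X\subseteq Y$ be convex sets, with $X$ closed and nonempty. Let $\varphi\ge0$ be convex on $Y$ and vanish on $X$. If $d(u,X)\le\varepsilon$ for all $u\in Y$ with $\varphi(u)\le\delta$, then*
$$d(u,X)\le\varepsilon\max\{1,\varphi(u)/\delta\},\qquad u\in Y .$$

**Proof:** Let $\varphi(u)>\delta$, let $v$ be the projection of $u$ on $X$, and put $t=\delta/\varphi(u)$. The point $w=v+t(u-v)$ satisfies $\varphi(w)\le\delta$ and $d(w,X)=t\,d(u,X)$. ♦

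**Lemma 4.** *(i) Let $g,q$ be polynomials of degree at most two on a real affine space, with $q<0$ somewhere. If $g\le0$ on $\{q\le0\}$, then $g\le\mu q$ for some $\mu\ge0$.*

*(ii) Let $\rho_1,\rho_2>0$, and let $\phi$ be a quadratic form on $H$ such that $\phi(x)\le\gamma$ whenever $\|B_jx\|\le\rho_j$, $j=1,2$. Then $\mathbb E\phi(x)\le\gamma$ for every random vector $x$ with $\mathbb E\|B_jx\|^2\le\rho_j^2$, $j=1,2$.*

**Proof:** In finite dimension, (i) is Yakubovich's S-lemma [12]. We also use Yuan's lemma [15]: if the maximum of two quadratic forms on $\mathbb R^n$ is nonnegative, then so is some convex combination of them. Both results extend to any dimension. Indeed, the admissible multipliers for finite-dimensional subspaces (containing a fixed point with $q<0$, in the first case) form compact sets with the finite intersection property.

In (ii) we have $\gamma\ge0$, and homogeneity gives $\phi(x)\le\gamma\max_j\|B_jx\|^2/\rho_j^2$. By Yuan's lemma the maximum can be replaced by a fixed convex combination. Now take expectations. ♦

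## 3. EXISTENCE OF SOLUTION

Problem (1) is solvable for every $f$ exactly when $A(U)$ is closed. By weak compactness, this is so if
$$W=(A,B_1,\dots,B_m)$$
is normally solvable. By Lemma 1, the hypotheses of Theorems 1 and 2 of [8] are special cases of this condition.

For comparison with two ellipsoids, we first record an elementary criterion for one. Let $m=1$, $\Gamma=R(W)$, $\Gamma_0=\overline\Gamma\cap(\{0\}\oplus G_1)$ and $\Gamma_1=\overline\Gamma\ominus\Gamma_0$.

**Theorem 1.** *For $m=1$, problem (1) is solvable for every $f$ if and only if either $\Gamma_1\subseteq\Gamma$, or $\Gamma_1\subseteq F\oplus\{0\}$ and $A$ is normally solvable.*

**Proof:** Weak compactness and $r_1>0$ give
$$\overline{A(U)}=\{y:\ (y,z)\in\overline\Gamma\text{ for some }\|z\|\le r_1\}.$$
Among the pairs $(y,z)\in\overline\Gamma$ with given $y$, the one in $\Gamma_1$ is the unique one with least $\|z\|$. Hence $\Gamma_1\subseteq\Gamma$ implies that $A(U)$ is closed.

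Let $A(U)$ be closed and $\Gamma_1\not\subseteq F\oplus\{0\}$. Then every $(y,z)\in\Gamma_1$ with $\|z\|=r_1$ lies in $\Gamma$, and these pairs span $\Gamma_1$.

Finally, let $\Gamma_1\subseteq F\oplus\{0\}$. Then $A(U)$ is dense in $R(A)$, so it can be closed only if $R(A)$ is. If $R(A)$ is closed, the dense convex set $A(U)$ has an interior point in $R(A)$, and therefore equals $R(A)$. ♦

Now let the spaces be separable, and give the operators the Borel structure of the strong operator topology. Sums, products, adjoints and orthogonal projections onto kernels are Borel operations. Operator inequalities are Borel conditions. So are normal solvability, which means $T^*T\le n(T^*T)^2$ for some $n$, and the inclusion $R(T_1)\subseteq R(T_2)$, which means $T_1T_1^*\le nT_2T_2^*$ for some $n$ [4]. Thus Theorem 1, the existence conditions of [8], and all countable combinations of conditions of this kind are Borel.

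**Theorem 2.** *Let $H=\mathbb R^2\oplus\ell_2$, $F=\mathbb R^2$, $G_1=\mathbb R\oplus\ell_2$, $G_2=\ell_2$ and $r_1=r_2=1$, and let $A$ be the projection onto $\mathbb R^2$.*

*(i) There are a compact convex set $D\subset\mathbb R^2$ and an arc $\gamma\subset\partial D$ in the first quadrant with the following property. For every $G_\delta$ set $Y\subseteq\gamma$ there are compact operators $B_1,B_2$ such that*
$$A(U)=D\setminus\{(\pm y_1,\pm y_2):y\in Y\}.$$

*(ii) There is a norm-continuous map from the space of trees on $\mathbb N$ to pairs of compact operators $(B_1,B_2)$ such that $A(U)$ is closed exactly when the tree has no infinite branch.*

*(iii) The set of pairs $(B_1,B_2)$ for which (1) is solvable for every $f$ is complete coanalytic. In particular, it is not Borel.*

**Proof:** *The set $D$.* Put $\sigma_k=1+1/k$, $\Sigma=\operatorname{diag}(\sigma_k)$, $\Delta=\operatorname{diag}(2^{-k})$ and $b=(4^{-k})_{k\ge1}$. For an operator $\Phi$ on $\ell_2$ with dense range, and $u=(y,x)\in H$, define
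$$B_1u=(y_2,\Phi x),\qquad B_2u=\Sigma^{1/2}(\Phi x-y_1b).$$
Then $y\in A(U)$ if and only if some $z\in R(\Phi)$ satisfies
$$y_2^2+\|z\|^2\le1,\qquad\|\Sigma^{1/2}(z-y_1b)\|\le1. \tag{4}$$

Let $z(y_1)$ be the point of least norm in $\ell_2$ that satisfies the second inequality. It is zero for $|y_1|\le c_0:=\|\Sigma^{1/2}b\|^{-1}$. For $|y_1|>c_0$ the multiplier rule gives
$$z(y_1)=y_1\tau\,\Delta x_\tau,\qquad x_\tau=\Big(\frac{2^{-k}\sigma_k}{1+\tau\sigma_k}\Big)_{k\ge1}.$$
Here $\tau>0$ is determined by $|y_1|\,\|\Sigma^{1/2}(\mathrm{Id}+\tau\Sigma)^{-1}b\|=1$, and it increases continuously with $|y_1|$.

The function $\|z(y_1)\|$ is convex and even, and tends to infinity. Put
$$D=\{y:\ y_2^2+\|z(y_1)\|^2\le1\}.$$
The boundary of $D$ consists of two horizontal segments and four symmetric copies of an arc $\gamma$, which is parametrized by $\tau\in(0,\tau_1]$.

Clearly $A(U)\subseteq D$. For interior points of $D$ both inequalities (4) can be satisfied strictly, so these points lie in $A(U)$ by the density of $R(\Phi)$. At a boundary point the only solution of (4) is $z(y_1)$. Hence the two segments lie in $A(U)$, and the four points with parameter $\tau$ lie in $A(U)$ exactly when $\Delta x_\tau\in R(\Phi)$.

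*The choice of $\Phi$.* For each $k_0$, the functions $\tau\mapsto(1+\tau\sigma_k)^{-1}$, $k\ge k_0$, span a dense subspace of $C[0,\tau_1]$. Indeed, let a measure $\nu$ annihilate them. The analytic function $\sigma\mapsto\int(1+\tau\sigma)^{-1}d\nu(\tau)$ then vanishes near $\sigma=1$. Differentiating, we get $\int\tau^l(1+\tau)^{-l-1}d\nu=0$ for all $l\ge0$, so $\nu=0$ by the Weierstrass theorem.

Let $\psi_1,\psi_2,\ldots\in C[0,\tau_1]$ be arbitrary. We can therefore choose finitely supported vectors $a_n$, with disjoint supports and with $a_n$ supported in $\{k\ge n\}$, such that
$$|\langle a_n,x_\tau\rangle-\psi_n(\tau)|\le2^{-n},\qquad0\le\tau\le\tau_1 .$$
For $\omega\subseteq\mathbb N$, let $\Theta_\omega$ multiply each $a_n$, $n\in\omega$, by $(1+\|a_n\|^2)^{-1/2}$, and let it be the identity on the orthogonal complement of these vectors. Then
$$R(\Theta_\omega)=\Big\{x\in\ell_2:\sum_{n\in\omega}\langle a_n,x\rangle^2<\infty\Big\}.$$
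The operator $\Phi_\omega=\Delta\Theta_\omega$ is compact and has dense range. If $\omega$ and $\omega'$ agree on $\{1,\dots,n\}$, then $\|\Phi_\omega-\Phi_{\omega'}\|\le2^{-n}$. For $\Phi=\Phi_\omega$, the points with parameter $\tau$ are missing from $A(U)$ exactly when
$$\sum_{n\in\omega}\psi_n(\tau)^2=\infty. \tag{5}$$

(i) Identify $Y$ with $\bigcap_kO_k$, where the sets $O_k\subseteq(0,\tau_1]$ are decreasing and relatively open. The indicator of each $O_k$ is the sum of a series of nonnegative continuous functions on $[0,\tau_1]$. Let the $\psi_n^2$ enumerate the terms of all these series, and take $\omega=\mathbb N$. Then (5) holds exactly on $Y$.

(ii) Index the functions by finite sequences $s$ of natural numbers. Choose nondegenerate closed intervals $I_s\subset(0,\tau_1)$ such that the intervals of the immediate successors of $s$ are disjoint and lie in the middle third of $I_s$. Let $\psi_s$ equal $1$ on this middle third and vanish outside $I_s$.

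Let $\omega$ be a tree. If it has an infinite branch, then (5) holds at a common point of the intervals along that branch. Conversely, if (5) holds at $\tau$, then $\tau\in I_s$ for infinitely many $s\in\omega$. These sequences are pairwise comparable, so they determine an infinite branch.

(iii) The trees without an infinite branch form a complete coanalytic set [10, Theorem 27.1]. By (ii), it remains to show that our set is coanalytic. Let $J_k$ be the minimum of $J$ on $U\cap k\mathbb B$. It equals the infimum over the strictly feasible points of a fixed countable dense set, so it is a Borel function of $(B_1,B_2,f)$. Solvability for every $f$ means that for every $f$ there is $k$ with $J_k=\inf_lJ_l$. This condition is coanalytic. ♦

## 4. WELLPOSEDNESS

**Definition.** [5] Problem (1) is *wellposed* if its solution set $U_*$ is nonempty and $d(u_n,U_*)\to0$ for every sequence $u_n\in U$ with $J(u_n)\to J_*:=\inf_UJ$.

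From now on $U_*\ne\varnothing$. For $u_*\in U_*$ and $u\in U$, the optimality condition gives $\|A(u-u_*)\|^2\le J(u)-J_*$. Thus a sequence in $U$ is minimizing exactly when $Au_n\to Au_*$.

Let $I$ be the set of binding indices and $K$ the set of the remaining ones. By averaging solutions, we fix $u_*\in U_*$ with $q_j(u_*)<0$ for all $j\in K$. Put
$$T=(A,(B_i)_{i\in I}),\qquad B_K=(B_j)_{j\in K},\qquad N=\operatorname{Ker}T,$$
$$M=u_*+N,\qquad V=\{u:q_j(u)\le0,\ j\in K\}.$$
By strict convexity of the norm, $B_i$ is constant on $U_*$ for $i\in I$. Hence
$$U_*=M\cap V .$$
As in [1], we call the pair $(V,M)$ *regular* if for every $\varepsilon>0$ there is $\delta>0$ such that
$$u\in V,\quad d(u,M)\le\delta\quad\Longrightarrow\quad d(u,U_*)\le\varepsilon. \tag{6}$$

**Lemma 5.** *Problem (1) is wellposed if and only if $T$ is normally solvable and $(V,M)$ is regular.*

**Proof:** *Necessity.* If $T$ is not normally solvable, there are unit vectors $h_n\perp N$ with $Th_n\to0$. Take $\alpha>0$ with $u_*+\alpha\mathbb B\subseteq V$. For suitable $t_n\le1$ with $t_n\to1$, the points $u_n=t_n(u_*+\alpha h_n)$ lie in $U$. They form a minimizing sequence, but $d(u_n,M)\to\alpha$. So $T$ is normally solvable.

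Wellposedness gives (6) for $u\in U$, and we must extend it to $u\in V$. The set $(1-t)U_*-tU_*$ lies in $U$, within $2t\|u_*\|$ of $M$. For small $t$, Lemma 2(i) gives $-U_*\subseteq U_*+c\mathbb B$, and hence $U_*\subseteq-U_*+c\mathbb B$.

Now let $0<t<1/2$, $u\in V$, $d(u,M)\le\delta$ and $u'\in U_*$. The point $w=(1-t)u-tu'$ lies in $V$, and
$$\|B_iw\|\le(1-2t)r_i+\|B_i\|\delta\quad(i\in I),\qquad d(w,M)\le\delta+2t\|u_*\|.$$
Choose first $t$ and then $\delta$ small. Then all such points $w$ lie in $U$, and within $\varepsilon$ of $U_*$. Lemma 2(ii) with $Y=-U_*$ gives $d(u,U_*)\le(\varepsilon+tc)/(1-t)$.

*Sufficiency.* Let $(u_n)$ be minimizing, and let $p_n$ be the projection of $u_n-u_*$ on $N^\perp$. Since $(Tu_n)$ is bounded, so is $(p_n)$. A weak cluster point $p$ satisfies $Ap=0$ and $q_i(u_*+p)\le0$ for $i\in I$. Hence $u_*+tp\in U_*$ for small $t>0$, and so $p\in N\cap N^\perp=\{0\}$.

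Thus $B_iu_n\to B_iu_*$ weakly for $i\in I$. Since $\|B_iu_n\|\le\|B_iu_*\|$, the convergence is strong. So $Tp_n\to0$ and $d(u_n,M)=\|p_n\|\to0$, and (6) applies. ♦

We now formulate the operator condition. For $\lambda\in\mathbb R_+^K$ put
$$k_\lambda(u)=\min_{v\in M}\Big\{\|u-v\|^2+\sum_{j\in K}\lambda_jq_j(v)\Big\}.$$
This is an explicit quadratic polynomial. Let $P$ be the orthogonal projection on $N$, $Q_\lambda=\sum\lambda_jB_j^*B_j$ and $S_\lambda=P(\mathrm{Id}+PQ_\lambda P)^{-1}P$. Then
$$k_\lambda(u)=\|u-u_*\|^2+\sum\lambda_jq_j(u_*)-\langle S_\lambda y,y\rangle,\qquad y=u-u_*-Q_\lambda u_* .$$

**Condition (Q).** *For every $\varepsilon>0$ there is $C>0$ such that for each $\lambda\in\mathbb R_+^K$ there is $\mu\in\mathbb R_+^K$ with*
$$k_\lambda(u)\le\varepsilon+C\|T(u-u_*)\|^2+\sum_{j\in K}\mu_jq_j(u)\qquad\text{for all }u\in H .$$

The last inequality is unconstrained. It states that a self-adjoint operator on $H\oplus\mathbb R$, affine in $C$ and $\mu$, is nonnegative. For $f=0$ and $u_*=0$ it reads
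$$\mathrm{Id}-S_\lambda\le Q_\mu+CA^*A,\qquad\sum\mu_jr_j^2\le\sum\lambda_jr_j^2+\varepsilon .$$

In the space of random vectors, let $\hat M$ consist of those with values in $M$. Let $\hat V$ consist of those with $\mathbb Eq_j(u)\le0$ for $j\in K$, and put $\hat U_*=\hat M\cap\hat V$. We call $(V,M)$ *regular in the mean* if $(\hat V,\hat M)$ is regular with $\delta$ independent of $\Omega$. This implies regularity.

**Lemma 6.** *If $T$ is normally solvable, then (Q) is equivalent to regularity in the mean.*

**Proof:** We may replace $\|T(u-u_*)\|$ by $d(u,M)$ in (Q). By (3), random vectors satisfy
$$d(u,\hat U_*)^2=\max_{\lambda\ge0}\mathbb Ek_\lambda(u). \tag{7}$$
Taking expectations in (Q), we get regularity in the mean.

Conversely, Lemma 3 gives $C$, independent of $\Omega$ and $\lambda$, such that $\mathbb E[k_\lambda(u)-Cd(u,M)^2]\le\varepsilon$ on $\hat V$. Both this expression and the constraints are linear on the convex set of finitely supported probability measures on $H$. The point mass at $u_*$ satisfies the constraints strictly. The Kuhn–Tucker theorem now gives $\mu$. ♦

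For radii $\rho=(\rho_j)_{j\in K}$ put
$$Z(\rho)=\{z\in N:\|B_jz\|\le\rho_j,\ j\in K\},\qquad Z=Z((r_j)_{j\in K}).$$

**Lemma 7.** *(i) If $(V,M)$ is regular, there is $c$ such that for every $z\in Z\cup U_*$ there are $e\in U_*$ and $w\in N$ with*
$$\|e\|\le c,\qquad\|z-w\|\le c,\qquad\|B_je\|^2+\|B_jw\|^2\le r_j^2\quad(j\in K). \tag{8}$$

*(ii) If $Z\subseteq\theta Z+c\mathbb B$ with $0<\theta<1$, then $B_K(N)$ is closed.*

**Proof:** (i) Both $z$ and $-z$ lie in $V$, within $2\|u_*\|$ of $M$. By Lemma 3 they lie within a fixed distance $c$ of solutions $u$ and $u'$, respectively. Take $e=(u+u')/2$ and $w=(u-u')/2$, and use the parallelogram law.

(ii) Let $z\in Z$. Iterating the inclusion, we get $z=\sum_{k<n}\theta^kb_k+\theta^nz_n$ with $z_n\in Z$, $b_k\in N$ and $\|b_k\|\le c$. The vector $b=\sum_k\theta^kb_k$ satisfies $B_Kb=B_Kz$ and $\|b\|\le c/(1-\theta)$. Hence $B_K$ is bounded below on $N\ominus(N\cap\operatorname{Ker}B_K)$. ♦

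**Theorem 3.** *Let $m$ be arbitrary and let (1) have a solution.*

*(i) If $T$ and $W$ are normally solvable, then (1) is wellposed and (Q) holds.*

*(ii) If (1) is wellposed, then $T$ is normally solvable. Moreover, either $W$ is normally solvable or some solution lies on the axis of one of the ellipsoids.*

*In particular, if no solution lies on an axis, then (1) is wellposed if and only if $T$ and $W$ are normally solvable.*

**Proof:** (i) By Lemma 1, $B_K(N)$ is closed. So $d(z,L)\le c\|B_Kz\|$ for $z\in N$, where $L=N\cap\operatorname{Ker}B_K$.

Let $u\in\hat V$ and $v\in\hat M$ be at distance at most $\delta$, with $\delta$ small. Since $\|B_ju_*\|<r_j$ for $j\in K$, we have $(1-t)v+tu_*\in\hat U_*$ for $t=c\delta$. The set $\hat U_*$ is invariant under adding random vectors with values in $L$. Therefore
$$d(v,\hat U_*)\le ct\,\big(\mathbb E\|B_K(v-u_*)\|^2\big)^{1/2}\le c\delta .$$
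So the pair is regular in the mean, and Lemmas 5 and 6 apply.

(ii) By Lemma 5, $T$ is normally solvable and $(V,M)$ is regular. Suppose that no solution lies on an axis. Each function $\|B_je\|$ is weakly lower semicontinuous, so it has a positive minimum on the weakly compact set $U_*\cap c\mathbb B$. Then (8) gives $Z\subseteq\theta Z+c\mathbb B$ with $0<\theta<1$. By Lemmas 7(ii) and 1, $W$ is normally solvable. ♦

If all $B_j$ are injective and $A^*f\ne0$, then no solution lies on an axis.

Theorem 3 also explains the example in [8]. Under the hypotheses of Theorem 1 of that paper, the problem is illposed exactly when $I=\{2\}$ and $B_2(\operatorname{Ker}A)$ is not closed. Similarly, the control problem of Section 1, with $B_2$ compact of infinite rank, is illposed exactly when the trajectory constraint is binding and the control constraint is not.

When a solution lies on an axis, the ellipsoids can interact in another way.

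**Example 1.** On $\ell_2\oplus\ell_2$, let $A(x,p)=p$, $f=0$, $B_{1,2}(x,p)=\Delta x\pm p$ and $r_1=r_2=1$, with $\Delta$ as in Section 3. The operator $W$ is not normally solvable. Still, the problem is wellposed, because $(x,p)\in U$ implies $(x,0)\in U_*$.

With either constraint alone it is illposed. This is shown by the minimizing sequences $((1+1/n)2^ne_n,\mp e_n/n)$, where $(e_n)$ is the standard basis. ♦

The next theorem makes no assumption about the axes.

**Theorem 4.** *Let (1) have a solution, and let at most two constraints be nonbinding, as is always the case for $m=2$. Then (1) is wellposed if and only if*

*(i) $T$ is normally solvable, and*

*(ii) condition (Q) holds.*

*These two conditions are sufficient for any number of nonbinding constraints.*

**Proof:** Sufficiency follows from Lemmas 5 and 6. Let (1) be wellposed. Then (i) holds and $(V,M)$ is regular. By Lemma 3 and (3), for every $\varepsilon>0$ there is $C$ such that
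$$k_\lambda(u)\le d(u,U_*)^2\le\varepsilon+Cd(u,M)^2,\qquad u\in V,\ \lambda\ge0. \tag{9}$$
This is (Q) if $K$ is empty, and it gives (Q) by Lemma 4(i) if $|K|=1$. So let $K=\{1,2\}$. By Theorem 3(i) and Lemma 1, we may assume that $B_K(N)$ is not closed. We prove regularity in the mean.

*Step 1: a solution on both axes.* Suppose that $B_1e=B_2e=0$ for some $e\in U_*$. Then
$$k_\lambda(e+x)+\lambda_1r_1^2+\lambda_2r_2^2-Cd(x,N)^2$$
is a quadratic form in $x$. Regularity in the mean follows from (9), Lemma 4(ii) and (7). From now on we assume that there is no such solution.

*Step 2: one radius can be reduced at bounded cost.* We claim that, after renumbering, there are $\theta\in(0,1)$ and $c$ such that
$$Z\subseteq Z(r_1,\theta r_2)+c\mathbb B. \tag{10}$$

By weak compactness, $\max\{\|B_1e\|,\|B_2e\|\}$ is bounded away from zero on bounded subsets of $U_*$. So (8) gives $\theta\in(0,1)$ with
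$$Z\subseteq(Z_1\cup Z_2)+c\mathbb B,\qquad Z_1=Z(\theta r_1,r_2),\quad Z_2=Z(r_1,\theta r_2).$$
Let $s,s_1,s_2$ be the support functions of $Z,Z_1,Z_2$. Since $\theta s\le s_j\le s$, they are finite on the same subspace, where they are seminorms. Moreover,
$$s(\xi)\le\max\{s_1(\xi),s_2(\xi)\}+c\|\xi\|,\qquad s_1+s_2\le(1+\theta)s .$$
Consequently,
$$s_1(\zeta)=s_2(\zeta)<\infty\quad\Longrightarrow\quad s(\zeta)\le\frac{2c}{1-\theta}\|\zeta\|. \tag{11}$$

Suppose that (10) fails for both numberings, and take any $n>c$. By (2) there are $\xi,\xi'$ with $s(\xi)=s(\xi')=1$ and
$$s_1(\xi)+n\|\xi\|<1,\qquad s_2(\xi')+n\|\xi'\|<1 .$$
Then $s_1(\xi)<s_2(\xi)$ and $s_1(\pm\xi')>s_2(\pm\xi')$. By continuity, $s_1=s_2$ at two points
$$\zeta=(1-t)\xi+t\xi',\qquad\zeta'=(1-t')\xi-t'\xi',\qquad0<t,t'<1 .$$
By (11), both $s(\zeta)$ and $s(\zeta')$ are at most $\beta=2c/((1-\theta)n)$. The triangle inequality gives $|1-2t|\le\beta$ and $|1-2t'|\le\beta$. Now the identity
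$$\xi=\zeta+\zeta'+(t+t'-1)\xi+(t'-t)\xi'$$
yields $1\le4\beta$, which is false for large $n$. This proves (10).

*Step 3: the second constraint may be slightly violated.* We show that for every $\varepsilon>0$ there is $C_\varepsilon$ such that
$$d(u,U_*)^2\le\varepsilon+C_\varepsilon\big(d(u,M)^2+q_2(u)_+\big)\qquad\text{whenever }q_1(u)\le0. \tag{12}$$

Put $\varphi(u)=d(u,M)+(\|B_2u\|-r_2)_+$. Let $0<t<1$, $q_1(u)\le0$ and $\varphi(u)\le t(1-\theta)r_2$. Then $(1-t)u+tZ_2$ lies in $V$, within $ct$ of $M$. Also $U_*\subseteq Z_2+c\mathbb B$, by (8) and (10). By regularity and Lemma 2(ii), $d(u,U_*)$ tends to zero with $t$, uniformly over such $u$. Lemma 3 now gives (12), because $(\|B_2u\|-r_2)_+^2\le q_2(u)_+$.

*Step 4: the choice of a centre.* Some $e\in U_*$ satisfies $B_1e=0$. Otherwise (8) would give $Z\subseteq Z(\theta'r_1,r_2)+c\mathbb B$ with $\theta'<1$. Averaging this inclusion with (10), we would find from Lemma 7(ii) that $B_K(N)$ is closed.

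Let $G$ be the closure of $B_K(N)$ in $G_1\oplus G_2$. We claim that
$$\{y:(0,y)\in G\}=B_2(N\cap\operatorname{Ker}B_1). \tag{13}$$
Let $z_n\in N$, $B_1z_n\to0$ and $B_2z_n\to y$. Passing to a subsequence, we may assume that $u_n=u_*+nz_n$ satisfies $q_1(u_n)\le0$. By (12) there are $v_n\in U_*$ with $\|u_n-v_n\|\le cn$. The vectors $(u_n-v_n)/n\in N$ are bounded, and their images under $B_K$ tend to $(0,y)$. Any weak cluster point of these vectors has image $(0,y)$, which proves (13).

In particular, the subspace (13) is closed. Adding to $e$ an element of $N\cap\operatorname{Ker}B_1$, we make $B_2e$ orthogonal to this subspace. This does not increase $\|B_2e\|$. Put
$$\ell(x)=\langle B_2e,B_2x\rangle,\qquad\rho^2=r_2^2-\|B_2e\|^2\ge0 .$$
Then
$$q_1(e+x)=\|B_1x\|^2-r_1^2,\qquad q_2(e+x)=\|B_2x\|^2+2\ell(x)-\rho^2 .$$

Consider the functionals $(y_1,y_2)\mapsto\langle B_1g,y_1\rangle$ on $G$, where $g\in N$. They form a linear space whose common kernel is $G\cap\{y_1=0\}$. The functional $\langle B_2e,y_2\rangle$ vanishes on this kernel, so it lies in the closure of that space. Thus for every $\eta>0$ there is $g\in N$ such that
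$$|\ell(z)-\langle B_1g,B_1z\rangle|\le\eta\,(\|B_1z\|+\|B_2z\|),\qquad z\in N. \tag{14}$$

*Step 5: restoring the first constraint.* Put $\hat Y=\{v\in\hat M:\mathbb Eq_1(v)\le0\}$. We show that
$$\sup\{d(u,\hat Y):\ u\in\hat V,\ d(u,\hat M)\le\delta\}\to0\qquad(\delta\to0), \tag{15}$$
uniformly in $\Omega$.

Fix $\varepsilon>0$. Choose $\eta\in(0,1)$ with $C_\varepsilon\eta\le\varepsilon$, and then $g$ as in (14). Let $\delta\le\eta$, and let $u$ be as in (15). Write $u=e+x$, and let $z$ be the projection of $x$ on $N$. Then $\mathbb E\|x-z\|^2\le\delta^2$. Put $a=\langle B_1g,B_1\mathbb Ez\rangle$. In this step the constants $c$ do not depend on $\varepsilon,\eta,\delta$ or $\Omega$.

(a) Let $|a|\ge\eta$. The random vector $v=e+z-\sqrt\delta\,(\operatorname{sgn}a)\,g$ satisfies
$$\mathbb Eq_1(v)\le c\delta-2\eta\sqrt\delta+\delta\|B_1g\|^2 .$$
The right side is negative for small $\delta$. Then $d(u,\hat Y)\le\delta+\sqrt\delta\,\|g\|$.

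(b) Let $|a|<\eta$. By (14), $|\mathbb E\ell(x)|\le c\eta$. Hence, with $\eta'=c\eta$,
$$\mathbb E\|B_1x\|^2\le r_1^2,\qquad\mathbb E\|B_2x\|^2\le\rho^2+\eta'. \tag{16}$$

Consider first a nonrandom vector $x'$ satisfying (16), and choose a sign so that $\ell(\pm x')\le0$. Then $q_1(e\pm x')\le0$ and $q_2(e\pm x')\le\eta'$. The symmetric set $Y_0=\{v\in N:\|B_1v\|\le r_1\}$ contains $U_*-e$. So (12) gives
$$d(x',Y_0)^2\le\varepsilon+C_\varepsilon\big(d(x',N)^2+\eta'\big).$$
Therefore, for each $\kappa\ge0$, the quadratic form
$$\phi_\kappa(x')=\min_{v\in N}\{\|x'-v\|^2+\kappa\|B_1v\|^2\}-C_\varepsilon d(x',N)^2$$
is at most $\kappa r_1^2+\varepsilon+C_\varepsilon\eta'$ at all such $x'$. By Lemma 4(ii), the same bound holds for $\mathbb E\phi_\kappa(x)$. Maximizing over $\kappa$ and using (3), we obtain
$$d(u,\hat Y)^2\le\varepsilon+C_\varepsilon(\eta'+\delta^2)\le c\varepsilon .$$
Cases (a) and (b) prove (15).

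*Step 6: restoring the second constraint.* We show that
$$d(v,\hat U_*)^2\le\varepsilon+C_\varepsilon\big(\mathbb Eq_2(v)\big)_+,\qquad v\in\hat Y. \tag{17}$$
By (7), it suffices to bound $\mathbb Ek_\lambda(v)$ for each $\lambda$. On $M$ we have $k_\lambda\le\lambda_1q_1+\lambda_2q_2$, which settles the case $\lambda_2\le C_\varepsilon$.

Let $\lambda_2>C_\varepsilon$. Then
$$k_\lambda\le\varepsilon+C_\varepsilon q_2\qquad\text{on }M\cap\{q_1\le0\}.$$
Indeed, where $q_2\ge0$ this follows from (12) and (3), and where $q_2<0$ it follows from $k_\lambda\le\lambda_2q_2$. By Lemma 4(i), there is $\mu\ge0$ with $k_\lambda\le\varepsilon+C_\varepsilon q_2+\mu q_1$ on all of $M$. Taking expectations proves (17).

Finally, let $u\in\hat V$ and $d(u,\hat M)\le\delta$, and let $v$ be the projection of $u$ on $\hat Y$. By (15), the distance between $u$ and $v$ tends to zero with $\delta$, uniformly in $u$ and $\Omega$. Hence so does $(\mathbb Eq_2(v))_+$. Since $\varepsilon$ in (17) is arbitrary, the pair is regular in the mean, and Lemma 6 gives (Q). ♦

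The bound of two nonbinding constraints in Theorem 4 is sharp, even for $f=0$.

**Example 2.** Let $H$ be the real Hilbert space of pairs $u=(x,p)$ of square summable complex sequences. Take $Au=p$, $f=0$ and $r_1=r_2=r_3=1$. Put $\theta_1=1/4$, $\theta_{n+1}=\theta_n^2$ and $z_n=\theta_n^2x_n$. For complex $a,b$ let
$$g_j(a,b)=\operatorname{Re}\big(2\exp(2\pi\mathrm ij/3)\,ab-\bar ab\big),\qquad j=1,2,3 .$$
Then $|g_j(a,b)|\le3|a||b|$ and $\max_jg_j(a,b)\ge0$. Define $B_j$ through the bounded nonnegative quadratic form
$$\|B_ju\|^2=\|z\|^2+\|p\|^2+2\sum_n\theta_ng_j(z_n,p_n).$$
Here $U_*=\{(x,0):\|z\|\le1\}$, all three constraints are nonbinding, and $T=A$ is normally solvable.

*The problem is wellposed.* Fix $0<\varepsilon<1$, and let $u\in U$ with $\|p\|\le\delta$. Then $\|z\|\le2$ and $\|z\|^2-1\le3\delta$. If $\|z\|\le1$, then $d(u,U_*)\le\delta$. Otherwise, let $k$ be the first index with $|z_k|\ge\varepsilon2^{-k}$.

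Use a constraint with $g_j(z_k,p_k)\ge0$, together with $6\theta_n|z_n||p_n|\le9\theta_n^2|z_n|^2+|p_n|^2$. This gives
$$\|z\|^2-1\le9\sum_{n\ne k}\theta_n^2|z_n|^2\le9\sum_{n<k}\theta_n^2|z_n|^2+36\theta_k^4 .$$
For $n<k$, multiply $x_n$ by $1-9\theta_n^2$. This moves $x$ by at most $9\varepsilon$, and afterwards
$$\|z\|^2-1\le\beta:=\min\{3\delta,36\theta_k^4\}.$$
Next multiply $x_k$ by $1-t$, where $t=\beta/|z_k|^2$. Both $t$ and the displacement $t|x_k|$ are at most
$$\varepsilon^{-2}\sup_n\,4^n\theta_n^{-2}\min\{3\delta,36\theta_n^4\}.$$
This bound tends to zero with $\delta$, since $4^n\theta_n^2\to0$. Once $t\le1$, the new vector satisfies $\|z\|\le1$. Thus $d(u,U_*)\le10\varepsilon$ for all sufficiently small $\delta$.

*Condition (Q) fails.* Put $\alpha=(1-\theta_n^2)^{-1/2}$. Let the random vector $u$ be supported in the $n$-th coordinate, with $(z_n,p_n)$ equal to $(\alpha,\alpha\theta_n)$ or $(\mathrm i\alpha,\mathrm i\alpha\theta_n)$, each with probability $1/2$. Then $\mathbb Eg_j(z_n,p_n)=-\alpha^2\theta_n$, so $\mathbb E\|B_ju\|^2=1$ for each $j$.

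Thus $u\in\hat V$, and $d(u,\hat M)=\alpha\theta_n\to0$. But every element of $\hat U_*$ has $\mathbb E|z_n|^2\le1$, so
$$d(u,\hat U_*)\ge(\alpha-1)/\theta_n^2\ge1/2 .$$
By Lemma 6, (Q) does not hold. ♦
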